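\documentclass[reprint,amsmath,amssymb,aip]{revtex4-2}

\usepackage{mathtools}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\fld}[3]{\langle #1,#2\rangle_{#3}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\s}{\mathfrak{s}}

\begin{document}

\title{Periodic forcing for approximating higher-order dynamics of any order with time-delayed Kuramoto networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine which dynamics a time-delayed Kuramoto network can be made to follow by one periodic input that is common to all oscillators and uses no measurement.
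Consider $N$ identical, globally coupled oscillators without self-coupling, with any positive frequency, coupling strength $\epsilon$, and delay $\tau$.
We prove that their phases, sampled with period $3\tau$, can be made to obey any smooth permutation-symmetric map of the $N$-torus that is homotopic to the identity, after a transient and within any given error per period.
No other smooth map can be obtained, and one input serves all initial histories.
If the map is a diffeomorphism, such as the time-one map of a symmetric phase model with interactions of arbitrary order, the forced system has a globally attracting $N$-torus whose dynamics is $C^1$-close to it.
A general network with positive frequencies and a common delay can approximate all smooth maps homotopic to the identity if and only if it is strongly connected and has no nontrivial balanced partition.
For the globally coupled model, one input serves all large $N$ when the target is a sampled first-harmonic mean-field model, and at fixed $N$ the input stays bounded as $\epsilon\to0$ with $\epsilon\tau$ fixed.
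The proofs give no quantitative bound on the input amplitude.
\end{abstract}

\maketitle

{\bf
When oscillators interact in pairs with a short delay, they behave approximately as if they interacted instantly in groups of three.
This study addresses the reverse question: which group interactions can be produced from delayed pairwise ones?
For globally coupled oscillators driven by a suitable periodic signal and observed once per period, we show that every interaction compatible with the symmetry of the network can be approximated.
The signal is the same for every oscillator and is fixed in advance.
It can also make the infinite-dimensional delayed system settle onto a finite-dimensional delay-free one, however long the delay is.
}

\section{Introduction}

A central aim in the control of oscillator networks is to prescribe their collective dynamics through a small number of inputs.
Synchronization engineering does this by measuring the oscillators and feeding back a designed signal~\cite{Kiss2007}.
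Ensemble control uses a common open-loop signal and exploits differences between the units~\cite{LiKhaneja2006,Li2013}.
For identical Kuramoto oscillators with global instantaneous coupling, both approaches meet an obstruction.
Any common input acting through a sinusoidal phase sensitivity moves all phases by the same M\"obius transformation, so that $N-3$ cross-ratios are conserved~\cite{WS1994,MMS2009}.

Time delays make the state space infinite dimensional and create multistability~\cite{YS1999}.
A reduction to a delay-free equation is available when the delay is small~\cite{Chicone2003}, and for weakly coupled oscillators such equations can be computed order by order~\cite{deWolff2024,Bick2025,Smirnov2025}.
Fujii \emph{et al.}~\cite{Fujii2025} showed that the second-order term for the Kuramoto model is a three-body interaction.
They also raised the possibility of interpreting higher-order interactions, conversely, in terms of delays.

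Recently, Fujii, Moriam\'e, Lucas, Nakao, and Carletti~\cite{Fujii2026} used this three-body approximation to design mean-field feedback for the delayed model, and confirmed numerically that intermediate and bistable synchronization states can be produced.
Their method requires a small product of coupling strength and delay, and the three-body term is dictated by the expansion.
A related restriction appears for Stuart--Landau oscillators, where the nonpairwise terms that emerge from pairwise coupling are constrained, and physical nonpairwise couplings have been introduced to modify them~\cite{Muolo2026}.

In this work, we keep the controlled model of Ref.~\onlinecite{Fujii2026} and ask which delay-free dynamics it can be made to follow.
For every positive delay and coupling strength, we characterize the smooth maps that the sampled phases can approximately obey after a transient under a periodic input.
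Permutation symmetry and homotopy to the identity are the only restrictions.
In particular, symmetric interactions of any order can be imposed without feedback and without additional oscillators.
This is a statement about a law of motion, valid for all initial histories under one input, and is therefore different from steering a known state to a target.
We also characterize the networks with positive frequencies and a common delay for which the symmetry restriction disappears.
The inputs may be large and rapidly varying, and we do not estimate their size.

The proof draws on several known ideas.
Stacking successive delay intervals is the classical method of steps, which is used in geometric control of delay systems~\cite{Califano2021} and in the realization of deep networks by modulated delay loops~\cite{Stelzer2021}.
We enlarge the set of available vector fields by the saturation method of Jurdjevic and Kupka~\cite{Jurdjevic1997}, and remove unwanted couplings as in dynamical decoupling~\cite{Viola1999}.
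The closest results that we know concern the control of diffeomorphisms and of equivariant systems without delay~\cite{AC2009,AS2020,AL2024,KPS2025}.
They do not apply directly here, because the coupling is an uncontrolled drift that depends on an unknown history.
The main new step is to cancel this drift on all delay intervals at once, in a $C^1$ sense that also controls the dependence on the remote past.

This paper is organized as follows.
Section~\ref{sec:model} states the model and the results.
In Sec.~\ref{sec:chain}, we rewrite the model as a chain of ordinary differential equations and find the vector fields that fast inputs can generate.
Section~\ref{sec:reduction} turns these fields into delay-free maps, and Sec.~\ref{sec:control} proves the theorems.
Section~\ref{sec:conc} gives our conclusions, and two Appendices contain the estimates for flows and the construction of the invariant torus.

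\section{Time-delayed Kuramoto model and realization of maps}
\label{sec:model}

We study $N\ge2$ phase oscillators obeying
\begin{align}
\dot\theta_j(t)={}&\omega_j+\epsilon\sum_{k}a_{jk}\sin\left(\theta_k(t-\tau)-\theta_j(t)\right)\notag\\
&+\epsilon u(t)\sin\theta_j(t),
\label{eq:model}
\end{align}
where $\epsilon>0$, $\tau>0$, $\omega_j>0$, and $a_{jk}\in\R$.
The input $u$ is bounded and piecewise continuous, and a solution is determined by a continuous history on $[-\tau,0]$.
The \emph{all-to-all model} of Ref.~\onlinecite{Fujii2026} is
\begin{align}
\omega_j=\omega_0,\qquad a_{jk}=1/N\ \ (j\ne k),\qquad a_{jj}=0.
\label{eq:alltoall}
\end{align}
We write $|\cdot|$ for the maximum norm and $\dist$ for the induced distance between phases modulo $2\pi$.

\begin{definition}
\label{def:real}
A smooth map $F:\T^N\to\T^N$ is \emph{realizable with period} $T$ if, for every $\delta\in(0,1)$, there are a $T$-periodic input and an integer $m_0$ such that every solution satisfies
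\begin{align}
\dist\big(\theta((m+1)T),F(\theta(mT))\big)<\delta\quad(m\ge m_0).
\label{eq:real}
\end{align}
A diffeomorphism $F$ is \emph{realizable on a torus} if the input can be chosen so that, in addition, the following hold.

(i) There are a $C^1$ diffeomorphism $G$, within $\delta$ of $F$ in the $C^1$ distance, and solutions $\Theta(t;y)$, defined for all $t\in\R$ and continuous in $y\in\T^N$, such that
\[
\Theta(0;y)=y,\qquad \Theta(t+T;y)=\Theta(t;G(y)).
\]

(ii) There is a constant $C$ such that every solution has an \emph{asymptotic phase} $y\in\T^N$ with
\[
\dist(\theta(t),\Theta(t;y))\le C\delta^{t/T}\quad(t\ge0).
\]
\end{definition}

In the second case, the long-time dynamics of the delayed system is exactly that of the delay-free map $G$.

\begin{theorem}
\label{thm:all}
For the all-to-all model, a smooth map $F:\T^N\to\T^N$ is realizable with some period if and only if it commutes with all permutations of the oscillators and is homotopic to the identity.
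Every such map is realizable with period $3\tau$, and on a torus if it is a diffeomorphism.
\end{theorem}

For example, $F$ can be the flow, over any fixed time, of any smooth delay-free model
\begin{align}
\dot y_j=\Gamma\big(y_j;(y_k)_{k\ne j}\big),
\label{eq:higher}
\end{align}
where $\Gamma$ is symmetric in its last $N-1$ arguments.
This includes all-to-all interactions of every order with arbitrary coupling functions.
Features of $F$ that persist under $C^1$ perturbations, such as hyperbolic periodic orbits and horseshoes, then occur in Eq.~\eqref{eq:model}.
The theorem fails for $N\ge4$ if $\tau=0$ or if the self-coupling $a_{jj}=1/N$ is included, because the cross-ratios are then conserved.
Theorems~\ref{thm:net} and \ref{thm:large} below allow self-coupling.

A partition of the oscillators into cells is \emph{balanced}~\cite{SGP2003} if $\omega_j$ and the sums $\sum_{k\in B}a_{jk}$, for all cells $B$, depend only on the cell containing $j$.
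The network has an arrow from $k$ to $j$ when $a_{jk}\ne0$.

\begin{theorem}
\label{thm:net}
For Eq.~\eqref{eq:model}, the following are equivalent.

(a) Every smooth map of $\T^N$ homotopic to the identity is realizable with some period.

(b) The network is strongly connected, and its only balanced partition is the partition into single oscillators.

Under (b), every such map is realizable with period $(N+1)\tau$, and on a torus if it is a diffeomorphism.
\end{theorem}

Condition (b) holds for every strongly connected network with distinct frequencies.
It also holds for identical oscillators on a fraction of all simple graphs that tends to one as $N\to\infty$~\cite{BES1980}.
Any such network can therefore imitate a smooth phase model on any hypergraph with $N$ nodes.

In these two theorems the input depends on $N$.
This can be avoided for mean-field targets.
Let $b_0,b_1,b_2$ be real polynomials in the real and imaginary parts of finitely many order parameters $z_l(y)=N^{-1}\sum_ke^{ily_k}$.
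Let $F_N(y)_j$ be the value at time one of the solution of
\begin{align}
\dot\phi=b_0+b_1\cos\phi+b_2\sin\phi,\qquad\phi(0)=y_j,
\label{eq:meanfield}
\end{align}
with the coefficients held at their values at $y$.
This is a sample-and-hold version of a mean-field model.
The three-body model of Ref.~\onlinecite{Fujii2026} with its linear feedback has a right-hand side of this form, up to $O(1/N)$.

\begin{theorem}
\label{thm:large}
Fix $\omega_0,\epsilon,\tau,\delta>0$ and the polynomials $b_i$.
There are one $3\tau$-periodic input and integers $m_0,N_0$ such that, for every $N\ge N_0$, all solutions of the all-to-all model satisfy Eq.~\eqref{eq:real} with $F=F_N$.
The same holds if the self-coupling $a_{jj}=1/N$ is included.
\end{theorem}

Phase models are justified for weak coupling and weak forcing.
The next result shows that Theorem~\ref{thm:all} survives in this regime when the delay is long.

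\begin{theorem}
\label{thm:weak}
Fix $N$, $\omega_0>0$, $\kappa>0$, $\delta\in(0,1)$, and a map $F$ satisfying the two conditions of Theorem~\ref{thm:all}.
There are $M$ and $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and $\tau=\kappa/\epsilon$, the conclusions of Theorem~\ref{thm:all} at accuracy $\delta$ hold with an input satisfying $|u(t)|\le M$.
\end{theorem}

\section{Averaged dynamics of the chain of delay intervals}
\label{sec:chain}

We set $A=(\epsilon a_{jk})$ and $\|A\|=\sup_j\sum_k|A_{jk}|$.
For later use in Theorem~\ref{thm:large}, we allow countably many oscillators in this section and in the first part of Sec.~\ref{sec:reduction}.
We then assume that each row of $A$ has finitely many nonzero entries, that $\|A\|<\infty$, and that $\omega_j$ takes finitely many values.

\subsection{Chain equation}

Fix an integer $P\ge3$ and let $T=P\tau$.
A $T$-periodic input is the same as $P$ independent functions $v_p(s)=\epsilon u(p\tau+s)$ on $[0,\tau)$, indexed by $p\in\Z/P\Z$.
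For a solution defined at all times, the pieces $x^n(s)=\theta(n\tau+s)$ satisfy
\begin{align}
\frac{dx^n_j}{ds}=\omega_j+\sum_kA_{jk}\sin(x^{n-1}_k-x^n_j)+v_{n}(s)\sin x^n_j,
\label{eq:chain}
\end{align}
where $n\in\Z$ and the index of $v$ is taken modulo $P$.
We call $x^n$ the $n$th \emph{layer} and $n\bmod P$ its \emph{class}.
Until Sec.~\ref{sec:reduction}, we ignore the matching condition $x^n(\tau)=x^{n+1}(0)$ and regard Eq.~\eqref{eq:chain} as a control system with arbitrary initial data.

A vector field $V=(V^n_j)$ is \emph{local} if it commutes with the shift by $P$ layers and, for some $d$, each $V^n_j$ is a smooth $2\pi$-periodic function of finitely many variables in the layers $n-d,\dots,n$.
We also require that, for each $r\ge0$, the sum of the absolute values of the $r$th partial derivatives of $V^n_j$ be bounded uniformly in $x,n,j$.
This is automatic for finite $N$.

Let $\s$ be the span of the functions $1,\cos,\sin$.
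With the bracket $w\tilde w'-\tilde ww'$, it is the simple Lie algebra $\mathfrak{sl}_2(\R)$.
For $w\in\s$ and a vector-valued coefficient $c=(c_j(y^1,\dots,y^d))_j$ with $d\le P-1$, we denote by $\fld{c}{w}{p}$ the field with components
\[
c_j(x^{n-1},\dots,x^{n-d})\,w(x^n_j)
\]
on the layers of class $p$, and zero on the others.
We consider only coefficients for which this field is local.
Products of vectors and functions of vectors are taken componentwise.
In this notation, Eq.~\eqref{eq:chain} is $dx/ds=X+\sum_pv_pH_p$, where
\begin{subequations}
\begin{align}
X&=\Omega+\textstyle\sum_pC_p,\qquad \Omega=\sum_p\fld{\omega}{1}{p},\\
C_p&=\fld{A\sin y^1}{\cos}{p}-\fld{A\cos y^1}{\sin}{p},\\
H_p&=\fld{1}{\sin}{p}.
\end{align}
\label{eq:drift}
\end{subequations}

A finite sum of fields $\fld{c}{w}{p}$ with the same $p$ is called \emph{simple}.
Since $d\le P-1$, its coefficients are constant along its flow.
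Hence the pullback of a local field by this flow is again local.
For the same reason,
\begin{align}
\big[\fld{c}{w}{p},\fld{\tilde c}{\tilde w}{p}\big]=\fld{c\tilde c}{w\tilde w'-\tilde ww'}{p},
\label{eq:bracket}
\end{align}
where $[U,V]=DV\,U-DU\,V$.

To measure dependence on the past, we use for $\Lambda\ge1$ the submultiplicative norm
\[
\|J\|_\Lambda=\sup_{n,j}\sum_{m\le n}\sum_k\Lambda^{n-m}|J^{nm}_{jk}|
\]
on matrices with $J^{nm}=0$ for $m>n$.
The distance between two maps is
\[
d_\Lambda(\Phi,\Psi)=\sup_x\big\{\dist(\Phi x,\Psi x)+\|D\Phi(x)-D\Psi(x)\|_\Lambda\big\}.
\]
Convergence of maps means convergence in $d_\Lambda$ for every $\Lambda$.
Convergence of fields in $C^1$ means uniform convergence of the fields and of their Jacobians in every $\|\cdot\|_\Lambda$.
The following standard facts are proved in Appendix~\ref{app:flows}.

\begin{lemma}
\label{lem:flows}
Let $V_1,\dots,V_q$ be local and let $\alpha_i$ be bounded, piecewise continuous functions on $[0,S]$.

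(i) The flow $\Phi_s$ of $\sum_i\alpha_i(s)V_i$ exists, and layer $n$ of $\Phi_s(x)$ depends only on the layers $m\le n$ of $x$.
Its Jacobian is bounded and Lipschitz in $x$ in every norm $\|\cdot\|_\Lambda$.
Composition is continuous on the set of all such maps.

(ii) If $\alpha_i^\nu$ are uniformly bounded and $\int_0^s\alpha_i^\nu\to\int_0^s\alpha_i$ uniformly in $s$, then the corresponding flows converge to $\Phi_s$, uniformly in $s$.

(iii) If local fields $V_\nu$ converge in $C^1$ to a local field $V$, then their flows $e^{sV_\nu}$ converge to $e^{sV}$.
\end{lemma}

\subsection{Fields that can be followed in arbitrarily short time}

For a map $\Phi$ as in Lemma~\ref{lem:flows}, let $\cost(\Phi)$ be the infimum of all $S$ such that $\Phi$ is a limit of flows of Eq.~\eqref{eq:chain} under piecewise constant controls of duration at most $S$.
The cost is subadditive under composition and lower semicontinuous.
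We define
\begin{align*}
\mathcal C&=\{V\text{ local}:\cost(e^{sV})\le s\text{ for all }s\ge0\},\\
\mathcal W&=\{V\text{ local}:\cost(e^{sV})=0\text{ for all }s\ge0\},
\end{align*}
and $\g=\mathcal W\cap(-\mathcal W)$.
Clearly $X\in\mathcal C$.
Three rules will be used.

(R1) The set $\mathcal C$ is convex, $\mathcal W$ is a convex cone, and both are closed under $C^1$ limits.
This follows from Lemma~\ref{lem:flows}, by switching rapidly between two fields.
In particular, $\g$ is a vector space.

(R2) If $V_\nu\in\mathcal C$, $K_\nu\to\infty$, and $e^{sV_\nu/K_\nu}\to e^{sV}$ for all $s\ge0$, then $V\in\mathcal W$.
Indeed, the approximating maps have cost at most $s/K_\nu$.
Taking $V_\nu=X\pm\nu H_p$ gives $H_p\in\g$.

(R3) If $U\in\g$ is simple, the pullback by $e^{\sigma U}$ preserves $\mathcal C$ and $\mathcal W$, because the pulled-back field has flow $e^{-\sigma U}e^{sV}e^{\sigma U}$.
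Differentiating at $\sigma=0$ gives $[U,V]\in\g$ for $V\in\g$.

The first task is to separate the natural rotation from the coupling.
The input has no rotational component, and the coupling may be much stronger than $\omega_j$.

\begin{lemma}
\label{lem:rotation}
The field $\Omega$ belongs to $\mathcal W$.
\end{lemma}

\begin{proof}
The flow $\varphi_\sigma$ of $\dot\phi=\sin\phi$ is given by $\tan(\varphi_\sigma(\phi)/2)=e^\sigma\tan(\phi/2)$.
The pullback $w\mapsto w(\varphi_\sigma)/\varphi_\sigma'$ fixes $\sin$ and acts by
\begin{align}
\begin{split}
1&\mapsto\cosh\sigma-\sinh\sigma\,\cos,\\
\cos&\mapsto\cosh\sigma\,\cos{}-\sinh\sigma.
\end{split}
\label{eq:pullback}
\end{align}
We pull $X$ back by $\prod_pe^{\sigma_pH_p}$ and average over $(\sigma_p)\in[-L,L]^P$.
By (R1) and (R3), the result lies in $\mathcal C$.
Adjacent layers have independent parameters $\sigma_p$, so the result equals $K(\Omega+E_L)$, where $K=(\sinh L)/L$ and
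\begin{align*}
E_L&=\sum_p\Big(\fld{Af_L(y^1)}{\cos}{p}-K^{-1}\fld{Ag_L(y^1)}{\sin}{p}\Big),\\
f_L&=\frac1{2L}\int_{-L}^L\sin\varphi_\sigma\,d\sigma=\frac{\varphi_L-\varphi_{-L}}{2L},\\
g_L&=\frac1{2L}\int_{-L}^L\cos\varphi_\sigma\,d\sigma .
\end{align*}
Each $\varphi_\sigma$ is an increasing circle diffeomorphism fixing $0$ and $\pi$.
Hence $|f_L|\le\pi/(2L)$, $|g_L|\le1$, and
\[
\int_0^{2\pi}|f_L'|\le\frac{2\pi}L,\qquad\int_0^{2\pi}|g_L'|\le4.
\]

As $L\to\infty$, the field $E_L$ and the diagonal entries of $DE_L$ therefore tend to zero uniformly.
The remaining entries do not.
They are bounded by $|A_{jk}|q_L(x_k^{n-1})$, where $q_L=|f_L'|+|g_L'|/K$ satisfies $\int_0^{2\pi}q_L\to0$.
For large $L$, every coordinate moves under $\Omega+E_L$ with a speed between $\omega_{\min}/2$ and $2\omega_{\max}$.
Along any trajectory, we thus have
\[
\int_0^Sq_L(x^n_k(s))\,ds\le\frac2{\omega_{\min}}\Big(1+\frac{S\omega_{\max}}\pi\Big)\int_0^{2\pi}q_L .
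\]
Consequently, the time integral over $[0,S]$ of each $\Lambda$-weighted absolute row sum of $DE_L$ is at most a number $\beta_L\to0$, uniformly over rows and trajectories.

The Jacobian of the flow obeys $J(s)=I+\int_0^sDE_L\,J$ and is bounded for fixed $L$.
Estimating this identity row by row gives
\[
\sup_{s\le S}\|J(s)-I\|_\Lambda\le\beta_L\sup_{s\le S}\|J(s)\|_\Lambda,
\]
so the left side is at most $\beta_L/(1-\beta_L)$.
Hence $e^{s(\Omega+E_L)}\to e^{s\Omega}$, and (R2) applies.
\end{proof}

\begin{lemma}
\label{lem:generators}
For all $p$ and $w\in\s$, the fields $\fld{1}{w}{p}$, $\fld{\omega}{w}{p}$, and $\fld{A\sin y^1}{w}{p}$ belong to $\g$.
\end{lemma}

\begin{proof}
We pull $\Omega$ back by $e^{\sigma H_p}$, divide by $\cosh\sigma$, and let $\sigma\to\mp\infty$.
By Eq.~\eqref{eq:pullback}, $\fld{\omega}{1\pm\cos}{p}\in\mathcal W$, and adding the two gives $\fld{\omega}{1}{p}\in\mathcal W$.
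The flow of this field is a translation with finitely many frequencies.
It returns arbitrarily close to the identity at arbitrarily large times, so its backward maps are limits of forward ones.
Thus $\fld{\omega}{1}{p}\in\g$, and subtracting it shows that $\fld{\omega}{\cos}{p}\in\g$.

By Eq.~\eqref{eq:bracket}, taking the bracket with $\fld{\omega}{\cos}{p}$ twice sends $\fld{\omega^r}{1}{p}$ to $\fld{\omega^{r+2}}{1}{p}$.
Some odd polynomial equals one at each of the finitely many positive frequencies, so $\fld{1}{1}{p}\in\g$.
Together with $H_p$, this generates all $\fld{1}{w}{p}$.
Since $\s$ is simple, it now suffices to obtain $\fld{c}{w}{p}\in\g$ for one nonzero $w$ in order to obtain it for all $w$.
This settles the case $c=\omega$.

Let $R_q=e^{\pi\fld{1}{1}{q}}$ be the shift of class $q$ by $\pi$.
Pulling back by $R_q$ changes the signs of $C_q$ and $C_{q+1}$ and leaves the rest of $X$ unchanged.
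We average over all products of distinct shifts $R_q$ with $q\notin\{p-1,p\}$.
Because $P\ge3$, only $C_p$ survives among the coupling terms, and $\Omega+C_p\in\mathcal C$.

Finally, we pull $\Omega+C_p$ back by $e^{\sigma H_p}$, divide by $\cosh\sigma$, and let $\sigma\to-\infty$.
No other class depends on class $p$ in this field, so the convergence is in $C^1$.
By (R2), $\fld{\omega+A\sin y^1}{1+\cos}{p}\in\mathcal W$.
Subtracting the term with $\omega$ gives $\fld{A\sin y^1}{1+\cos}{p}\in\mathcal W$, and the pullback by $R_{p-1}$ gives its negative.
\end{proof}

\subsection{Generation of higher-order interactions}

For $0\le d\le P-1$, let $\mathcal A_d$ be the set of coefficients $c(y^1,\dots,y^d)$ such that $\fld{c}{w}{p}\in\g$ for all $p$ and all $w\in\s$.
We have $\mathcal A_{d-1}\subset\mathcal A_d$.

\begin{proposition}
\label{prop:algebra}
Each $\mathcal A_d$ is an algebra under componentwise multiplication and contains $1$ and $\omega$.
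If $1\le d\le P-1$, $c\in\mathcal A_{d-1}$, and $f$ is a real trigonometric polynomial, then
\begin{align}
A\big(c(y^2,\dots,y^d)\,f(y^1)\big)\in\mathcal A_d .
\label{eq:pass}
\end{align}
Moreover, $X\in\g$.
\end{proposition}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:generators} and Eq.~\eqref{eq:bracket}, because brackets span $\s$.

Suppose that $Af(y^1)\in\mathcal A_1$.
The field $\fld{c}{w}{p-1}$ does not depend on class $p$, since $d-1\le P-2$.
Therefore
\begin{align}
\big[\fld{c}{w}{p-1},\fld{Af(y^1)}{\tilde w}{p}\big]=\fld{A(c\,wf')}{\tilde w}{p},
\label{eq:graft}
\end{align}
where, on the right, $c$ is evaluated at $(y^2,\dots,y^d)$ and $wf'$ at $y^1$.
Taking $c=1$ shows that the space of $f$ with $Af(y^1)\in\mathcal A_1$ is invariant under $f\mapsto wf'$.
It contains $\sin$, and hence $\cos$.
The identity $e^{\pm i\phi}\partial_\phi e^{il\phi}=il\,e^{i(l\pm1)\phi}$ then shows that it contains all trigonometric polynomials.
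The same identity shows that the products $wf'$ span all trigonometric polynomials, so Eq.~\eqref{eq:graft} gives Eq.~\eqref{eq:pass}.
All terms of $X$ in Eq.~\eqref{eq:drift} are now known to lie in $\g$.
\end{proof}

Equation~\eqref{eq:pass} passes information along one more edge of the network, and products combine information from different oscillators.
Since $X\in\g$, the free evolution can also be undone in negligible time.

\begin{lemma}
\label{lem:track}
Let $W\in\g$, $\Lambda\ge1$, and $\eta>0$.
There is a piecewise constant control on $[0,\tau]$ whose flow satisfies $d_\Lambda(\Phi_\tau,e^W)<\eta$ and
\[
\sup_x\dist\big(\Phi_s(x),e^{sW/\tau}(x)\big)<\eta
\]
for all $s$ outside a set of measure less than $\eta\tau$.
\end{lemma}

\begin{proof}
Divide $[0,\tau]$ into $q$ equal intervals.
The map $e^{W/q}e^{-\tau X/q}$ has cost zero.
On each interval, we use zero control, followed by a short burst that approximates this map and ends at the endpoint of the interval.
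For fixed $q$, as the bursts become shorter and more accurate, the flow over each interval converges to $e^{W/q}$.
Between bursts, the state moves by $O(1/q)$.
It suffices to choose $q$ large and then choose the bursts.
\end{proof}

\section{Reduction to a delay-free map}
\label{sec:reduction}

We now restore the matching condition.
Let $W$ be a simple field on class $P-1$.
The map $e^W$ leaves the other classes unchanged and replaces each layer $x^n$ of class $P-1$ by a smooth function $\tilde F(x^n,\dots,x^{n-P+1})$.
We set
\begin{align}
F_W(y)=\tilde F(y,\dots,y).
\label{eq:FW}
\end{align}
The ideal dynamics holds the phases fixed for $P-1$ delay intervals, so that all the delayed arguments agree, and then applies $F_W$.

\begin{proposition}
\label{prop:reduction}
For every $\delta\in(0,1)$ there are $\Lambda$ and $\eta>0$, depending only on $W$, $P$, and $\delta$, with the following property.
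Every $T$-periodic input whose chain flow satisfies $d_\Lambda(\Phi_\tau,e^W)<\eta$ yields Eq.~\eqref{eq:real} for $F=F_W$ and some $m_0$.
If $N$ is finite and $F_W$ is a diffeomorphism, it also yields properties (i) and (ii) of Definition~\ref{def:real}.
\end{proposition}

\begin{proof}
Let $\theta$ be any solution.
Put $\xi^n=\theta(n\tau)$ for $n\ge0$ and $\xi^n=\theta(0)$ for $n<0$.
For $n\ge0$, let
\[
\Delta_n(s)=\big|\theta(n\tau+s)-\Phi_s(\xi)^n\big|,
\]
and put $\Delta_{-1}=2$, which bounds the difference of two sines.
With $K=\|A\|+\sup|\epsilon u|$, Eqs.~\eqref{eq:model} and \eqref{eq:chain} give
\[
\Delta_n(s)\le\int_0^s\big(K\Delta_n+\|A\|\Delta_{n-1}\big).
\]
By Gronwall's inequality and induction,
\begin{align}
\Delta_n(s)\le2e^{Ks}\frac{(\|A\|s)^{n+1}}{(n+1)!}.
\label{eq:forget}
\end{align}
This bound does not depend on the history.
For all $n$ beyond some $n_0$, it follows that $\dist(\xi^{n+1},(e^W\xi)^n)<2\eta$.
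For $mP\ge n_0$, the points $\xi^{mP},\dots,\xi^{mP+P-1}$ are therefore within $2P\eta$ of $\xi^{mP}$.
The next point is within $C\eta$ of $F_W(\xi^{mP})$, where $C$ depends only on $P$ and the Lipschitz constant of $\tilde F$.
This proves Eq.~\eqref{eq:real}.
The statement on the torus is proved in Appendix~\ref{app:torus}.
\end{proof}

Let $\mathcal R$ be the algebra of restrictions $c(y,\dots,y)$ of the coefficients $c\in\mathcal A_{P-1}$.
We apply Lemma~\ref{lem:track} and Proposition~\ref{prop:reduction} to $W=\fld{c}{1}{P-1}$.
The map $y\mapsto y+c(y,\dots,y)$ is then realizable with period $P\tau$, and on a torus if it is a diffeomorphism.
For finite $N$, both properties pass to $C^1$ limits, because diffeomorphisms form an open set.
We have thus obtained the following criterion.

\begin{corollary}
\label{cor:criterion}
Let $N$ be finite, and let $c:\T^N\to\R^N$ be smooth and in the $C^1$ closure of $\mathcal R$.
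Then $F(y)=y+c(y)$ is realizable with period $P\tau$, and on a torus if it is a diffeomorphism.
\end{corollary}

Every smooth map homotopic to the identity has the form $y+c(y)$ for some smooth $c:\T^N\to\R^N$.
It remains to identify $\mathcal R$.

\section{Open-loop control}
\label{sec:control}

\subsection{Case I: all-to-all coupling}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take $P=3$, and write $A=(\epsilon/N)B$, where $B=\mathbf J-I$ and $\mathbf J$ is the matrix of ones.
By Proposition~\ref{prop:algebra}, $\mathcal A_2$ contains $Af(y^1)$ and $A^2f(y^2)$ for every trigonometric polynomial $f$.
Since
\begin{align}
B+B^2=(N-1)\mathbf J,\qquad I=\mathbf J-B,
\label{eq:two}
\end{align}
the algebra $\mathcal R$ contains the vectors with components $f(y_j)$ and $\sum_{k\ne j}f(y_k)$.

These generate all vector-valued trigonometric polynomials that commute with permutations.
Indeed, the $j$th component of such a polynomial is symmetric in $(y_k)_{k\ne j}$.
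By inclusion--exclusion, it is a polynomial in $e^{\pm iy_j}$ and the power sums $\sum_{k\ne j}e^{ily_k}$, $l\in\Z$, and the same polynomial serves for every $j$.

Now let $F(y)=y+c(y)$ commute with permutations.
The components of $F(0)$ agree modulo $2\pi$, so we can choose $c$ such that those of $c(0)$ agree.
For a permutation $\Pi$, the continuous function $c(\Pi y)-\Pi c(y)$ takes values in $2\pi\Z^N$ and vanishes at $y=0$.
Hence $c$ commutes with permutations.
Its Fej\'er sums do so as well, and converge to it in $C^1$.
Corollary~\ref{cor:criterion} gives sufficiency.

Conversely, let $F$ be realizable with period $T$, and fix an input for a given $\delta$.
Let $S_m(y)$ be the value $\theta(mT)$ of the solution with constant history $y$.
The solution itself provides a homotopy from the identity to $S_m$, so $S_m$ has degree one and is onto.
For $m\ge m_0$, Eq.~\eqref{eq:real} implies that $F\circ S_m$ is homotopic to $S_{m+1}$.
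Thus $F$ is homotopic to the identity.
Since $S_m$ and $S_{m+1}$ commute with permutations and $S_m$ is onto, Eq.~\eqref{eq:real} also gives $\dist(F(\Pi y),\Pi F(y))<2\delta$ for all $y$.
Letting $\delta\to0$ completes the proof.
\end{proof}

\subsection{Case II: general networks}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
Assume (b) and take $P=N+1$.
The constant coefficients form a subalgebra $\mathcal A_0\subset\R^N$ containing $1$.
Such a subalgebra consists of the vectors that are constant on the cells of some partition.
It contains $\omega$, and it is invariant under $A$ by Eq.~\eqref{eq:pass} with $f=1$.
The partition is therefore balanced, and $\mathcal A_0=\R^N$.

We may now multiply coefficients by the standard basis vectors $e_j$.
If $a_{jk}\ne0$, Eq.~\eqref{eq:pass} gives $f(y^1_k)e_j\in\mathcal A_1$.
Repeating this step along a walk of length $d$ from $k$ to $j$ gives $f(y^d_k)e_j\in\mathcal A_d$.
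For every pair $(j,k)$, including $j=k$, there is such a walk with $1\le d\le N$.
Hence $\mathcal R$ contains all $f(y_k)e_j$, and therefore all vector-valued trigonometric polynomials.
Corollary~\ref{cor:criterion} gives (a) and the last assertion.

If a balanced partition has two oscillators $j,k$ in one cell, a history that is synchronized within each cell gives $\theta_j(t)=\theta_k(t)$ for all $t$ and all inputs.
The map $y\mapsto y+\pi e_j$ is then not realizable.

If the network is not strongly connected, there is a nonempty proper set $B$ of oscillators that receives no arrow from outside.
Choose $j\in B$ and $k\notin B$, and fix an input and the history on $B$.
Varying the constant history outside $B$ leaves $\theta_j$ unchanged, while $\theta_k(mT)$ takes every value by the degree argument above.
The values $\pm\pi/2$ show that $y\mapsto y+(\sin y_k)e_j$ is not realizable.
\end{proof}

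\subsection{Case III: large populations}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
We apply Secs.~\ref{sec:chain} and \ref{sec:reduction}, with $P=3$, to the disjoint union of the all-to-all networks of all sizes, with and without self-coupling.
This countable network has $\|A\|=\epsilon$ and a single frequency.
On a component of size $N$,
\[
\epsilon^{-1}(Af(y))_j=\frac1N\sum_kf(y_k)+O(1/N).
\]
In each polynomial $b_i$, we replace $\operatorname{Re}z_l$ by $\epsilon^{-1}A\cos(ly^1)$ and $\operatorname{Im}z_l$ by $\epsilon^{-1}A\sin(ly^1)$.
By Proposition~\ref{prop:algebra}, this gives coefficients $c_i\in\mathcal A_1$, so
\[
W=\fld{c_0}{1}{2}+\fld{c_1}{\cos}{2}+\fld{c_2}{\sin}{2}\in\g.
\]
On a component of size $N$, the map $F_W$ differs from $F_N$ by $O(1/N)$, uniformly in $y$.
Lemma~\ref{lem:track} and Proposition~\ref{prop:reduction}, used at accuracy $\delta/2$, provide one input and one $m_0$ for all components.
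\end{proof}

\subsection{Case IV: weak coupling and weak forcing}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
We measure time in units of $\tau$.
The delay becomes $1$, the matrix is $A=(\kappa a_{jk})$, the control is $v=\kappa u$, and the frequency is $\omega_0\tau\to\infty$.
As in Case I, we choose $W$ such that $F_W$ is sufficiently $C^1$-close to $F$.
This field belongs to $\g$ for every positive frequency.
Let $\Lambda$ and $\eta$ be given by Proposition~\ref{prop:reduction} at accuracy $\delta/2$.

Write $\omega_0\tau=\bar\omega+\nu$, with $\bar\omega\in[2\pi,4\pi]$ and $\nu\in2\pi\Z$.
By Lemma~\ref{lem:track}, there are controls $v_p$ that achieve $d_\Lambda(\Phi_1,e^W)<\eta/2$ at frequency $\bar\omega$.
At frequency $\bar\omega+\nu$, we use the controls $2v_p(s)\cos\nu s$.
In the rotating variables $\tilde x=x-\nu s$, the coupling is unchanged, the frequency is $\bar\omega$, and the control term is
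\[
v_p(s)\sin\tilde x^n_j+v_p(s)\sin(\tilde x^n_j+2\nu s).
\]
The second term averages out as $\nu\to\infty$ by Lemma~\ref{lem:flows}(ii), and $x=\tilde x$ modulo $2\pi$ at $s=0$ and $s=1$.
The same lemma shows that these $v_p$ give $d_\Lambda(\Phi_1,e^W)<\eta$ for all large $\nu$ and all frequencies in a neighborhood of $\bar\omega$.
Finitely many such neighborhoods cover $[2\pi,4\pi]$.
Hence finitely many choices of $(v_p)$ suffice, and we can take $M=2\max|v_p|/\kappa$.
\end{proof}

\subsection{Stabilization of a phase pattern}

We finally return to the control objective of Ref.~\onlinecite{Fujii2026}, a prescribed value $R_{\rm ref}$ of $R=|z_1|$.
Every $R_{\rm ref}\in[0,1)$ is attained by a configuration with distinct phases, and we can prescribe the whole configuration.

\begin{corollary}
\label{cor:pattern}
In the all-to-all model, let $y^*\in\T^N$ have distinct components and let $\delta\in(0,1)$.
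There are a $3\tau$-periodic input, under which every solution has an asymptotic phase, and a set $\mathcal K\subset\T^N$ of normalized measure greater than $1-\delta$ with the following property.
Every solution with asymptotic phase in $\mathcal K$ converges exponentially to a periodic solution that stays within $\delta$ of a permutation of $y^*$, except during at most a fraction $\delta$ of each period.
\end{corollary}

\begin{proof}
Cut the circle at a point different from all $y^*_j$.
The orderings of distinct phases divide the resulting cube into $N!$ open convex chambers.
In the chamber of $y^*$, choose a compact convex set $K$ that contains $y^*$ in its interior and fills more than a fraction $1-\delta$ of the chamber.
Let $\mathcal K$ be the union of its permutations.
Multiply the vector field $y^*-y$ by a smooth cutoff that equals one on $K$ and is supported in the chamber, and extend it by permutation symmetry.
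Its flow $F$ over time $\log2$ satisfies $F(y)=(y+y^*)/2$ on $K$.

We realize $F$ on a torus, using the controls of Lemma~\ref{lem:track}.
For sufficient accuracy, $G$ maps each copy of $K$ into itself as a contraction, with a fixed point close to the corresponding permutation of $y^*$.
This gives the periodic solutions and the exponential convergence.
Along these solutions $W$ is small, since it approximates the displacement $(y^*-y)/2$.
The second estimate of Lemma~\ref{lem:track} gives the assertion between sampling times.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have characterized the smooth maps that the all-to-all time-delayed Kuramoto model without self-coupling can approximately follow, at sampling times and after a transient, under a common periodic input.
They are exactly the permutation-symmetric maps homotopic to the identity.
For diffeomorphisms, the delayed system reduces to a $C^1$-close delay-free map on a globally attracting torus.
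On strongly connected networks with positive frequencies and no nontrivial balanced partition, the symmetry restriction is absent.
Delays therefore do more than generate small higher-order corrections: together with one input, they can reproduce higher-order models of any order.

Several limitations remain.
The construction uses nested limits and gives no useful bound on the amplitude, the bandwidth, or the length of the transient.
It does not prescribe how the asymptotic phase depends on the history, and the phases can make large excursions between sampling times.
It also requires a known common delay and sinusoidal coupling and phase sensitivity.
Quantifying the input needed for a given interaction, and treating distributed delays, are natural next problems.

\appendix

\section{Estimates for Flows of the Chain}
\label{app:flows}

Here we prove Lemma~\ref{lem:flows}.
A local field $V$ is bounded and Lipschitz in the supremum norm.
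For each $\Lambda$, it also satisfies
\[
\|DV(x)\|_\Lambda\le C,\qquad\|DV(x)-DV(x')\|_\Lambda\le C|x-x'|.
\]
Picard iteration for $x(s)-x(0)\in\ell^\infty$ therefore converges uniformly in the initial point.
Layer $n$ of each iterate depends only on layers $m\le n$.
The Jacobian solves $J'=\sum_i\alpha_iDV_i(x(s))J$, $J(0)=I$, in the Banach algebra with norm $\|\cdot\|_\Lambda$.
By Gronwall's inequality, it is bounded and Lipschitz in the initial point.
If $\Phi_\nu\to\Phi$ and $\Psi_\nu\to\Psi$, then $\Phi_\nu\Psi_\nu\to\Phi\Psi$ by the chain rule, because $\Phi$ and $D\Phi$ are Lipschitz with respect to $\dist$.
This proves (i).

Each component of each Picard iterate depends on finitely many variables.
Hence the components of $\Phi_s$ and the entries of $D\Phi_s$ are also continuous in the product topology, a fact used in Appendix~\ref{app:torus}.

For (ii), the pair $Z=(x,J)$ solves $Z'=\sum_i\alpha_i\hat V_i(Z)$, where $\hat V_i(x,J)=(V_i(x),DV_i(x)J)$.
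These fields are bounded and Lipschitz on sets where $J$ is bounded, and all the solutions considered remain in one such set.
We have
\begin{align*}
Z^\nu(s)-Z(s)={}&\sum_i\int_0^s\alpha_i^\nu\big(\hat V_i(Z^\nu)-\hat V_i(Z)\big)\\
&+\sum_i\int_0^s(\alpha^\nu_i-\alpha_i)\hat V_i(Z).
\end{align*}
The functions $s\mapsto\hat V_i(Z(s))$ are bounded and Lipschitz, uniformly in the initial point.
Approximating them by step functions shows that the last sum tends to zero uniformly.
Gronwall's inequality gives (ii).
For (iii), we use the same argument with $\int_0^s(\hat V_\nu-\hat V)(Z^\nu)$ as the small term.

\section{Construction of the Attracting Torus}
\label{app:torus}

Here we complete the proof of Proposition~\ref{prop:reduction} by the graph transform method~\cite{HPS1977}.
We lift $F=F_W$ to a diffeomorphism of $\R^N$ and let $\ell\ge1$ be a Lipschitz constant of $F^{-1}$.
We fix $\gamma>0$ with $\gamma\ell\le1/8$ and $4\gamma\le\delta$, and put $\Lambda=2/\gamma$.

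\subsection{Period map}

Let $\rho(\xi)$ be the representative of $\Phi_\tau(\xi)-e^W(\xi)$ modulo $2\pi$ with components in $(-\pi,\pi)$.
For $\eta<1$, we have $|\rho|<\eta$ and $\|D\rho\|_\Lambda<\eta$.
The matching condition becomes the recursion
\begin{align}
\xi^{n+1}=(e^W\xi)^n+\rho^n(\xi),
\label{eq:recursion}
\end{align}
whose right-hand side depends only on $\xi^n,\xi^{n-1},\dots$.
We regard it as a map on the Banach space of past sequences with norm $\sup_{i\ge0}\Lambda^{-i}|\xi^{-i}|$.
This map is $C^1$.
Indeed, the entries of $D\Phi_\tau$ are continuous in the product topology, and the bound on $\|D\Phi_\tau\|_{2\Lambda}$ makes the tails of its $\Lambda$-weighted row sums uniformly small.

Write a past sequence as $(y,\zeta)$, with $y=\xi^0$ and $\zeta=(\xi^{-1},\xi^{-2},\dots)$, so that its norm is $\max(|y|,\|\zeta\|)$.
Each of the first $P-1$ steps of Eq.~\eqref{eq:recursion} has Lipschitz constant at most $1+\eta$, and its new entry differs from $y$ by $O(\eta)$ in $C^1$.
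The last step applies $\tilde F$ to these entries and adds $\rho^{P-1}$.
It also shifts the older entries, which multiplies their weights by $1/\Lambda$.
The period map therefore has the form
\begin{align}
y'=F(y)+r(y,\zeta),\qquad\zeta'=Q(y,\zeta),
\label{eq:period}
\end{align}
with $|r|,\|Dr\|\le C\eta$ and $\|DQ\|\le(1+\eta)^{P-1}/\Lambda$.
Here $C$ depends only on $P$ and the $C^2$ norm of $\tilde F$.
For small $\eta$, all three bounds are at most $\gamma$.

\subsection{Invariant graph}

Consider the $1$-Lipschitz maps $\zeta=\psi(y)$ such that adding a vector of $2\pi\Z^N$ to $y$ adds it to every entry of $\psi(y)$.
They form a complete metric space under the uniform distance, and it contains $y\mapsto(y,y,\dots)$.
For such a map, $G_\psi(y)=F(y)+r(y,\psi(y))$ is a homeomorphism whose inverse is $2\ell$-Lipschitz.
The image of the graph of $\psi$ under Eq.~\eqref{eq:period} is the graph of
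\[
\mathcal T\psi=Q(\cdot,\psi(\cdot))\circ G_\psi^{-1},
\]
which has Lipschitz constant at most $2\ell\gamma\le1$.
Comparing the images of $(y,\zeta)$ and $(y,\psi(y))$ gives
\begin{align}
\|\zeta'-\mathcal T\psi(y')\|\le2\gamma\|\zeta-\psi(y)\|.
\label{eq:contract}
\end{align}
Thus $\mathcal T$ is a contraction.
Let $\psi$ be its fixed point and let $G=G_\psi$.

To prove that $\psi$ is $C^1$, we apply the same construction to the derivative of Eq.~\eqref{eq:period} at $(y,\psi(y))$.
It sends the graph of a linear map of norm at most one to another such graph.
By the linear version of Eq.~\eqref{eq:contract}, it contracts operator distances by $4\gamma\ell\le1/2$.
Hence there is a continuous family $\Psi(y)$ of such linear maps, invariant over $G$.
Put
\[
q(y)=\limsup_{h\to0}\frac{\|\psi(y+h)-\psi(y)-\Psi(y)h\|}{|h|}\le2.
\]
The period map sends the increment $(h,\psi(y+h)-\psi(y))$ to the corresponding increment at $G(y)$, and acts on it linearly up to $o(|h|)$.
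The same linear estimate gives $q(G(y))\le q(y)/2$.
Since $G$ is onto, $q=0$, and $D\psi=\Psi$.
Therefore $G$ is a $C^1$ diffeomorphism within $2\gamma$ of $F$ in $C^1$.

The two-sided orbit of $(y,\psi(y))$ defines a sequence $\xi(y)$ that satisfies Eq.~\eqref{eq:recursion} for all $n\in\Z$, with $\xi^{mP}(y)=G^m(y)$.
The pieces $\Theta(n\tau+s;y)=\Phi_s(\xi(y))^n$ match modulo $2\pi$ and solve Eq.~\eqref{eq:model}.
This proves property (i).

\subsection{Attraction of all histories}

Take any solution and its samples $\xi^n$, as in Sec.~\ref{sec:reduction}.
By Eq.~\eqref{eq:forget}, we can choose their lifts successively so that Eq.~\eqref{eq:recursion} holds for $n\ge0$ with errors that decay faster than any exponential, uniformly in the history.
The past sequences $(y_m,\zeta_m)$ at the times $mT$ then satisfy Eq.~\eqref{eq:period} with errors $e_m$ having the same property.

By Eq.~\eqref{eq:contract}, the distance $D_m=\|\zeta_m-\psi(y_m)\|$ obeys
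\[
D_{m+1}\le2\gamma D_m+2e_m .
\]
Since $\zeta_0=(y_0,y_0,\dots)$, the initial distance is bounded independently of the history.
Hence $D_m\le C(2\gamma)^m$, and
\[
|y_{m+1}-G(y_m)|\le\gamma D_m+e_m\le C'(2\gamma)^m.
\]
Because $G^{-1}$ is $2\ell$-Lipschitz and $4\gamma\ell\le1/2$, the points $G^{-m}(y_m)$ converge to some $y$, with
\[
|y_m-G^m(y)|\le C'\sum_{i\ge m}(2\ell)^{i+1-m}(2\gamma)^i\le C''(2\gamma)^m.
\]
The past of the solution at time $mT$ is thus within $O((2\gamma)^m)$ of that of $\xi(y)$ in the weighted norm.
The bound on $\|D\Phi_s\|_\Lambda$ and Eq.~\eqref{eq:forget} extend this estimate to all intermediate times.
Since $2\gamma\le\delta$, property (ii) follows.

\end{document}
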